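\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\eps}{\epsilon}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
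\newcommand{\EE}{\mathbb{E}}
\newcommand{\HS}{\mathrm{HS}}

\title{Left tail and third-order transition for the top eigenvalue of sums, products and polynomials of invariant random matrices at a regular edge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\bC$ be the sum or the product of two randomly rotated self-adjoint matrices, or the sum of two randomly rotated rectangular matrices. The matrices are real ($\beta=1$) or complex ($\beta=2$), with fixed spectra and no outliers. Assume that the limiting density of $\bC$ vanishes like $\pi^{-1}\gamma^{3/2}\sqrt{c_+-x}$ at its top edge, and that the subordination functions stay away from the two spectra there. We prove that the top eigenvalue (or singular value) lies at least $\eps$ below the finite-$N$ edge with probability $\exp[-(1+o(1))\beta\gamma^3N^2\eps^3/24]$, on every scale $N^{-2/3}\ll\eps\ll1$. In particular the upper and lower left rate functions vanish cubically, with the same amplitude as for a Coulomb gas. This consequence also holds for spectra drawn from off-critical invariant ensembles, with or without a wall. For fixed spectra, the tail estimate extends to self-adjoint polynomials without outliers whose linearization has a regular edge, a finite-dimensional nondegeneracy condition. The proof uses vector fields on the group of rotations that move the edge eigenvalues as if they formed a Coulomb gas.
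\end{abstract}

\tableofcontents

\section{Introduction}

The probability that the top eigenvalue of a random matrix is unusually small is also the probability that a typically unstable linear system is stable, or that a typically indefinite Hessian is definite. For one matrix from an invariant ensemble it is well understood. It decays at speed $N^2$, with a rate function that vanishes like the \emph{cube} of the distance to the edge of the spectrum \cite{BG,DM,WZ}. The cube matches the left tail $\exp(-\beta t^3/24)$ of the Tracy--Widom law \cite{RRV}, and sharp bounds between the two regimes are known for the classical ensembles \cite{BBBK}. Majumdar and Schehr \cite{MS} interpreted it as a third-order phase transition and argued that it is universal. For Coulomb gases this was confirmed in Ref.~\cite{CFLV}.

These results start from an explicit joint law of the eigenvalues. No such Coulomb gas is available once two invariant matrices are added or multiplied. The following is known in that case.
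\begin{enumerate}
\item The \emph{right} tail has speed $N$. It was computed in Refs.~\cite{GM,McK,Mai} for several models. Mergny and Potters \cite{MP} gave a common treatment of sums, products and rectangular sums of invariant matrices with a wall, and they left open the left tail for these three operations. A principle at speed $N$ for polynomials in Gaussian matrices is proved in Ref.~\cite{GHR}. Its rate function is infinite to the left of the edge.
\item The typical fluctuations of the unitary sum follow the Tracy--Widom law \cite{JP}.
\item At speed $N^2$, Refs.~\cite{BGH,NS} study the whole spectrum of a sum. They give variational formulas, in terms of spherical integrals and of hives respectively. To our knowledge the behaviour near the edge has not been extracted from them.
\end{enumerate}

In this paper we prove that the third-order transition survives without a Coulomb gas, with the same amplitude. For fixed spectra, a regular edge and no outliers, we show that
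\begin{equation}\label{eq:main}
\log\PP\big[\lambda_1(\bC)\le c_N-\eps\big]=-(1+o(1))\,\frac{\beta}{24}\,\gamma^3N^2\eps^3
\qquad\text{whenever } N^{-2/3}\ll\eps\ll1 .
\end{equation}
Here $c_N$ is the deterministic edge at size $N$, and $\gamma$ is read off the limiting density. The result covers the three operations of Ref.~\cite{MP} and self-adjoint polynomials in any number of invariant matrices, real or complex. It determines the left large deviations to leading order at the edge. It does not determine the rate function at a fixed distance from the edge.

Several ingredients are borrowed. Integration by parts on the group leads to the subordination equations, as in Pastur and Vasilchuk \cite{PV}. Loop equations under a tilted law were used by Johansson \cite{Joh}, and their moments give optimal local laws for $\beta$-ensembles \cite{BMP}. Approximate loop equations at the edge are the basis of a recent approach to local universality \cite{BH}. Transport maps were used for universality in Refs.~\cite{BFG,FG}. We also need a weak form of eigenstate thermalization \cite{CES}. The new point is to make these tools work on events as rare as \eqref{eq:main}. An algebraic identity, Eq.~\eqref{eq:key}, produces vector fields whose divergence \emph{and} whose action on the edge eigenvalues are those of a Coulomb gas. They give the upper bound by tilting and the lower bound by transport.

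Sec.~\ref{sec:results} recalls the case of one matrix and states the results. Sec.~\ref{sec:method} develops the method in a framework containing all the models. We apply it to the sum in Sec.~\ref{sec:sum}, to the product in Sec.~\ref{sec:prod}, to rectangular matrices in Sec.~\ref{sec:rect}, to polynomials in Sec.~\ref{sec:poly} and to ensembles with a wall in Sec.~\ref{sec:wall}. The appendices contain the proofs of three estimates stated in Sec.~\ref{sec:estimates}.

\section{Reminder on the pushed Coulomb gas and main results}\label{sec:results}

\subsection{One random matrix}\label{sec:gas}

This paragraph is only a guide to the proofs. Consider a Coulomb gas with $\gamma=1$. Measure distances from the edge in units of $\eps$, and count particles in units of $n=N\eps^{3/2}$. If a wall is placed at $-s$, the rescaled singular part $m(\zeta)$ of the Stieltjes transform satisfies
\begin{equation}\label{eq:gas}
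m(\zeta)^2=\zeta+\frac{s^2/4}{\zeta+s}=\frac{(\zeta+s/2)^2}{\zeta+s}.
\end{equation}
The residue $s^2/4$ is the pressure on the wall. The work needed to bring the wall to $-1$ is $\frac\beta2n^2\int_0^1\frac{s^2}4\dd s=\frac{\beta}{24}n^2$. The zero $\zeta=-s/2$ of $m$ will appear in both of our bounds.

\subsection{Sums, products and polynomials}

Let $\mathbb K=\mathbb R$ if $\beta=1$ and $\mathbb K=\mathbb C$ if $\beta=2$. Rotations are independent and Haar distributed, orthogonal or unitary accordingly. For deterministic matrices $\bA,\bB$ over $\mathbb K$ we consider
\begin{itemize}
\item[(a)] $\bC=\bA+\bU\bB\bU^*$, with $\bA,\bB$ self-adjoint of size $N$;
\item[(b)] $\bC=\sqrt{\bA}\,\bU\bB\bU^*\sqrt{\bA}$, with $\bA,\bB$ positive semi-definite of size $N$;
\item[(c)] $\bC=\bA+\bU\bB\mathbf V^*$, with $\bA,\bB$ of size $N\times N'$, where $N\le N'$ and $N/N'\to q\in(0,1]$.
\end{itemize}
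In case (c), ``eigenvalue'' means singular value. We assume that $\bA,\bB$ have bounded norms, that their empirical laws converge to $\mu_A,\mu_B$, and that their top eigenvalues converge to the top edges $a_+,b_+$ of these laws. The limiting law $\mu_C$ of $\bC$ is the additive, multiplicative or rectangular free convolution of $\mu_A$ and $\mu_B$. We call its top edge $c_+$. We write $c_N$ for the top edge of the same convolution of the two empirical laws.

The transforms attached to the three operations are
\[
g(z)=\int\frac{\mu(\dd x)}{z-x},\qquad t(z)=zg(z)-1,\qquad
d(z)^2=\int\frac{z\,\mu(\dd s)}{z^2-s^2}\left(q\int\frac{z\,\mu(\dd s)}{z^2-s^2}+\frac{1-q}{z}\right).
\]
Their values at a top edge are limits from the right and may be infinite.

\begin{theorem}\label{thm:three}
Let $\mathsf f=g,t,d$ in cases (a), (b), (c) respectively. Assume that
\begin{itemize}
\item[(i)] the density of $\mu_C$ is equivalent to $\pi^{-1}\gamma^{3/2}\sqrt{c_+-x}$ as $x\uparrow c_+$, with $\gamma>0$, and $\mu_C$ has no singular part near $c_+$;
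\item[(ii)] $\mathsf f_C(c_+)<\min\big(\mathsf f_A(a_+),\mathsf f_B(b_+)\big)$.
\end{itemize}
Then $c_N\to c_+$, and Eq.~\eqref{eq:main} holds for every sequence $\eps\to0$ with $N^{2/3}\eps\to\infty$.
\end{theorem}

\noindent\textit{Remark (the assumptions):} The weak form of the inequality (ii) always holds \cite[App.~A.3]{MP}. Strictness says that the subordination functions do not touch the spectra of $\bA$ and $\bB$. In cases (a) and (b), both assumptions hold if each of $\mu_A,\mu_B$ is supported on an interval, inside $(0,\infty)$ in case (b), with a density comparable to a Jacobi weight with exponents in $(-1,1)$ \cite{BES,Ji}.

\medskip
Regular edges are defined in Sec.~\ref{sec:regular}, and linearizations are recalled in Sec.~\ref{sec:poly}.

\begin{theorem}\label{thm:poly}
Let $\bX_1,\dots,\bX_J$ be independent random rotations of deterministic self-adjoint $N\times N$ matrices over $\mathbb K$, with bounded norms and convergent empirical laws. Let $\bC=p(\bX_1,\dots,\bX_J)$, where $p$ is a self-adjoint polynomial with coefficients in $\mathbb K$. Let $c_+$ be the top edge of its limiting law $\mu_C$. Assume that $\lambda_1(\bC)\to c_+$ in probability, and that $0$ is a regular edge of a linearization of $p-c_+$. Then $\mu_C([c_+-t,c_+])\sim\frac{2}{3\pi}(\gamma t)^{3/2}$ for some $\gamma>0$, and Eq.~\eqref{eq:main} holds with a deterministic sequence $c_N\to c_+$.
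\end{theorem}

Let $\underline\Psi_-(x)$ and $\overline\Psi_-(x)$ be the lower and upper limits of $-N^{-2}\log\PP[\lambda_1(\bC)\le x]$.

\begin{corollary}[third-order transition]\label{cor:third}
Under the assumptions of Theorem~\ref{thm:three} or \ref{thm:poly},
\begin{equation}\label{eq:third}
\underline\Psi_-(x)\sim\overline\Psi_-(x)\sim\frac{\beta}{24}\gamma^3(c_+-x)^3\qquad\text{as }x\uparrow c_+ .
\end{equation}
\end{corollary}

\begin{proof}
Suppose that \eqref{eq:third} fails along $x_k=c_+-\eps_k$. Choose $N_k$ so large that the failure is visible at size $N_k$ and that $|c_{N_k}-c_+|+N_k^{-2/3}\le\eps_k/k$. This contradicts \eqref{eq:main}.
\end{proof}

Sec.~\ref{sec:wall} extends Eq.~\eqref{eq:third}, for the three operations, to invariant ensembles with a wall.

\section{The tilting and transport method}\label{sec:method}

\subsection{Notation}

In this section $N$ is the total dimension of a space $\mathbb K^N=\bigoplus_{r}\mathbb K^{k_r}\otimes\mathbb K^{N_r}$. The number of blocks and the $k_r$ are fixed, and each $N_r/N$ has a positive limit. Let $\mathcal G$ be the group of matrices $\bigoplus_rI_{k_r}\otimes V_r$, with $V_r$ orthogonal or unitary. It commutes with the algebra $\cD=\bigoplus_rM_{k_r}(\mathbb C)\otimes I_{N_r}$. We write $\tr=N^{-1}\Tr$, $\|T\|$ for the operator norm, and $\|T\|_2^2=\tr T^*T=N^{-1}\|T\|_{\HS}^2$. Let $(b_a)$ be the matrix units of $\cD$, normalized by $\|b_a\|_2=1$. The partial trace onto $\cD$ is $E(T)=\sum_ab_a\tr(b_a^*T)$. Constants $C$ do not depend on $N$, and ``w.h.p.'' means with probability tending to one.

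Our general model is
\begin{equation}\label{eq:model}
H=\sum_{j=1}^JH_j,\qquad H_j=U_jA_jU_j^*.
\end{equation}
Here $U=(U_1,\dots,U_J)$ has the Haar law $\PP$ on $\mathcal G^J$. The $A_j$ are deterministic self-adjoint matrices over $\mathbb K$, with bounded norms and convergent $\cD$-valued moments.

For $w=(M,\omega_1,\dots,\omega_J)\in\cD^{J+1}$, let $|w|$ be the largest norm of a component. The subordination equations are $\cF_N(w,z)=0$, where
\begin{equation}\label{eq:F}
\cF_N^0=\sum_j\omega_j-(J-1)M^{-1}-z,\qquad \cF_N^j=M-E(\omega_j-A_j)^{-1}\quad(1\le j\le J).
\end{equation}
Let $\cF$ be the limit of $\cF_N$. From the resolvent $G=(z-H)^{-1}$ we form $\Theta=\|G\|_2^2$ and the random vector $\hat w(z)$ with components
\[
\hat M=E(G),\qquad \hat\omega_j=\hat M^{-1}\big(1+E(GH_j)\big).
\]
Since $GH=zG-1$, we have $\cF_N^0(\hat w(z),z)=0$ exactly.

We use the following standard consequences of asymptotic freeness over $\cD$ and of subordination \cite{Voi,CS,Ben,BMS}. The empirical law of $H$ converges in probability to a law $\mu$. For non-real $z$, $\hat w(z)$ converges in probability to an analytic solution $w(z)$ of $\cF(w,z)=0$, with $w(\bar z)=w(z)^*$. The entries of $M(z)$ and $M(z)\omega_j(z)-1$ are Stieltjes transforms of measures dominated by a multiple of $\mu$.

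\subsection{Regular edges}\label{sec:regular}

With $R_j=(\omega_j-H_j)^{-1}$, the linearization of \eqref{eq:F} at fixed $z$ reads
\begin{equation}\label{eq:lin}
\dot M=-E(R_j\dot\omega_jR_j),\qquad \sum_j\dot\omega_j=-(J-1)M^{-1}\dot MM^{-1}.
\end{equation}
These equations do not depend on $U$. We say that $\tau\in\mathbb R$ is a \emph{regular edge} if:
\begin{itemize}
\item[(R1)] $\mu((\tau,\tau+t))=0$ and $\mu([\tau-t,\tau])\asymp t^{3/2}$ for small $t>0$;
\item[(R2)] $M(\tau)$ is invertible, and $\|(\omega_j(\tau)-A_j)^{-1}\|\le C$ for all $j$ and all large $N$;
\item[(R3)] the kernel of $\partial_w\cF(w(\tau),\tau)$ is spanned by one vector $\dot w$, and $\tr\dot M\neq0$.
\end{itemize}
By (R1) and dominated convergence, $M$ and $M\omega_j$ are continuous at $\tau$ in the half-plane $\re z\ge\tau$, so (R2) makes sense. The edge need not be the top one. This is needed for polynomials.

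Given a solution $\dot w$ of \eqref{eq:lin} with $\tr\dot M=1$, set
\[
\cL(w,z)=\tr\big(\dot M\cF_N^0\big)+\sum_j\tr\big(\dot\omega_j\cF_N^j\big).
\]
By \eqref{eq:lin} and cyclicity of the trace, $\partial_w\cL=0$ at the base point, while $\partial_z\cL=-1$.

\begin{lemma}\label{lem:fold}
Let $\tau$ be a regular edge. In a fixed neighbourhood of $(w(\tau),\tau)$ and for large $N$, the zeros of $\cF_N$ form an analytic curve $(W(g),Z(g))$, parametrized by $g=\tr M$. In this neighbourhood,
\begin{equation}\label{eq:stab}
|w-W(\tr M)|+|z-Z(\tr M)|\le C|\cF_N(w,z)|.
\end{equation}
The function $Z$ is real on the real axis and has a unique critical point $g_N$, which is real. Put
\[
\tau_N=Z(g_N),\qquad w_N=W(g_N),\qquad \dot w=W'(g_N),\qquad \kappa_N=Z''(g_N)/2 .
\]
Then $\tau_N\to\tau$ and $\kappa_N\to\kappa>0$, and the density of $\mu$ is equivalent to $\pi^{-1}\sqrt{(\tau-x)/\kappa}$ as $x\uparrow\tau$. The curve, its critical point and the bound \eqref{eq:stab} persist, with uniform constants, if complex Hermitian matrices of sufficiently small norm are added to the $A_j$.
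\end{lemma}

\begin{proof}
By (R2), the $\cF_N$ are analytic and bounded near $(w(\tau),\tau)$. They converge there by Vitali's theorem. The differential of $(w,z)\mapsto(\cF,\tr M)$ is injective at this point: a vector in its kernel has $\dot z=0$ by the property of $\cL$, and then it vanishes by (R3). The inverse function theorem gives the curve and \eqref{eq:stab}, for $\cF$ and for all nearby analytic maps. The symmetry $\cF_N(w^*,\bar z)=\cF_N(w,z)^*$ shows that $Z$ is real.

The points $(w(z),z)$, with $z$ near $\tau$ and $\re z\geq\tau$, lie on the limiting curve. By (R1), $\tr M(\tau)-\tr M(\tau+t)\asymp\sqrt t$. So the limiting $Z$ has a nondegenerate minimum with value $\tau$, and this is stable under perturbation. Inverting $Z$ gives the density.
\end{proof}

From now on $\dot w$ and $\cL$ refer to the point $(w_N,\tau_N)$. Expanding $\cL$ to second order and using that it vanishes on the curve, we get
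\begin{equation}\label{eq:kappa}
\kappa_N=-\sum_j\tr\big[(R_j\dot\omega_j)^3\big]-(J-1)\tr\big[(M^{-1}\dot M)^3\big]
\end{equation}
and
\begin{equation}\label{eq:L}
\cL\big(w_N+\sqrt\eps\,m\,\dot w+o(\sqrt\eps),\ \tau_N+\eps\zeta\big)=\eps\big(\kappa_Nm^2-\zeta+o(1)\big)\qquad\text{for bounded } m .
\end{equation}

The main result of this section is the following. We set $n=N\eps^{3/2}$.

\begin{theorem}\label{thm:hole}
Let $\tau$ be a regular edge of $H$, let $\delta_0>0$ be small enough, and let $N^{-2/3}\ll\eps\ll1$. Then
\[
\log\PP\big[H\text{ has no eigenvalue in }(\tau_N-\eps,\tau_N+\delta_0]\big]=-(1+o(1))\frac{\beta}{24\kappa}\,n^2 .
\]
The upper bound remains true if $o(n)$ eigenvalues are allowed in the interval. The lower bound remains true if $U$ is also required to lie within operator-norm distance $\sqrt\eps$ of a prescribed set whose probability tends to one.
\end{theorem}

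After multiplying $H$ by a constant, we may assume in the proof that $\kappa=1$.

\subsection{Vector fields that see only the edge}

Let $X_\alpha$ run over the matrices $N_r^{-1/2}I_{k_r}\otimes\xi$. For $\beta=2$, $\xi$ runs over a Hilbert--Schmidt orthonormal basis of the anti-Hermitian matrices. For $\beta=1$, it runs over the matrices $e_{kl}-e_{lk}$, $k<l$. Let $\partial_{j\alpha}$ be the derivative along $U_j\mapsto\e^{tX_\alpha}U_j$. These fields are divergence free, and we give $\mathcal G^J$ the bi-invariant metric that makes them orthonormal. Summing over the basis gives
\begin{align}
\sum_\alpha X_\alpha TX_\alpha&=-E(T)+\mathbf 1_{\beta=1}N^{-1}\Gamma(T),\label{eq:X1}\\
\sum_\alpha\tr(X_\alpha T)X_\alpha&=-N^{-2}\sum_ab_a^*\big(T-\mathbf 1_{\beta=1}T^{\mathsf T}\big)b_a .\label{eq:X2}
\end{align}
Here $\Gamma$ is a weighted partial transposition of the diagonal blocks, and $\|\Gamma(T)\|_2\le C\|T\|_2$. We also have
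\begin{equation}\label{eq:X3}
\sum_\alpha|\tr(X_\alpha T)|^2\le CN^{-2}\|T\|_2^2,\qquad \sum_\alpha\|T'X_\alpha T\|_2^2\le C\|T'\|_2^2\|T\|_2^2 .
\end{equation}

We say that $K$ is \emph{attached to $j$} if $K=U_jK_0U_j^*$, with $K_0$ deterministic and of bounded norm. For such a $K$, define the complex vector field
\[
Y_{j,K}=\sum_\alpha\tr(X_\alpha GK)\,\partial_{j\alpha}.
\]

\paragraph{Divergence.} We have $\partial_{j\alpha}G=G[X_\alpha,H_j]G$ and $\partial_{j\alpha}K=[X_\alpha,K]$. Eq.~\eqref{eq:X1} then gives
\[
\dv Y_{j,K}=\tr\Big[\hat M\big((\hat\omega_j-H_j)G-1\big)K\Big]+O\Big(\frac{1+\Theta}{N}\Big).
\]
For $b\in\cD$ and a parameter $w$ near $w_N$, take $K=K_j(w,b):=b(\omega_j-H_j)^{-1}M^{-1}$. Computing the divergence at fixed $w$ and then setting $w=\hat w(z)$, we find
\begin{equation}\label{eq:div}
\big(\dv Y_{j,K_j(w,b)}\big)\big|_{w=\hat w}=\tr\big(b\,\cF_N^j(\hat w,z)\big)+O\Big(\frac{1+\Theta}{N}\Big).
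\end{equation}
Our main vector field is
\[
Y_{z,w}=\sum_jY_{j,K_j},\qquad K_j=K_j(w,\dot\omega_j).
\]
Its divergence at $w=\hat w$ is $\cL(\hat w,z)$, up to the same error.

\paragraph{Action on $H$.} By Eq.~\eqref{eq:X2},
\begin{equation}\label{eq:S}
N^2\,Y_{z,w}H=S+\mathbf 1_{\beta=1}S^{\mathsf T},\qquad
S=\sum_{j,a}\big(H_jb_a^*\,G\,K_jb_a-b_a^*\,G\,K_jb_aH_j\big).
\end{equation}
We shall see that, on the eigenvectors close to the edge, a matrix $K$ attached to $j$ acts as the deterministic scalar
\[
\varphi(K)=-\tr(R_j\dot\omega_jR_jK),
\]
where $R_j$ is taken at $w_N$. From \eqref{eq:lin} and $R_jH_j=R_j\omega_j-1$ we obtain
\begin{equation}\label{eq:phi}
\sum_a\varphi(b_a^*)b_a=\dot M,\qquad \sum_a\varphi(H_jb_a^*)b_a=\dot M\omega_j+M\dot\omega_j .
\end{equation}
Replace the factors on both sides of $G$ in $S$ by these scalars. At $w=w_N$, the coefficient of $G$ becomes
\begin{align}
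\sum_{j,a}\big[\varphi(H_jb_a^*)\varphi(K_jb_a)-\varphi(b_a^*)\varphi(K_jb_aH_j)\big]
&=\sum_j\varphi\big(K_j(\dot MR_j^{-1}+M\dot\omega_j)\big)\notag\\
&=\sum_j\Big(\tr\big[\dot\omega_j\dot MM^{-1}\dot M\big]-\tr\big[(R_j\dot\omega_j)^3\big]\Big)=\kappa_N .\label{eq:key}
\end{align}
The last two steps use \eqref{eq:lin} and \eqref{eq:kappa}. Thus the same number $\kappa_N$ governs the divergence and the velocity of the eigenvalues. This is why the amplitude is universal.

\subsection{Three estimates}\label{sec:estimates}

Fix a smooth $\chi:\mathbb R\to[0,1]$, equal to $1$ on $(-\infty,\delta_0/2]$ and to $0$ on $[\delta_0,\infty)$. Let $F$ be a fixed smooth nondecreasing function which vanishes near $-\infty$ and has a compactly supported derivative. Define
\begin{equation}\label{eq:tilt}
f(x)=F\Big(\frac{x-\tau_N}{\eps}\Big)\chi(x-\tau_N),\qquad \cV=\frac\beta2\,n\Tr f(H),\qquad \dd\QQ=\frac{\e^{-\cV}}{\cZ}\,\dd\PP .
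\end{equation}
We call the tilt \emph{admissible} if $\cZ\ge\e^{-n^2}$, so that $\dd\QQ/\dd\PP\le\e^{n^2}$. This includes $F=0$. The following lemmas are proved in Apps.~\ref{app:A}, \ref{app:B} and \ref{app:C}.

\begin{lemma}[loop equations]\label{lem:loop}
There is $\rho_0>0$ with the following property. Let $\im z>0$ and $\Theta_0\ge1$, with $\Theta_0\ge\eps^{-1/2}$ if $F\neq0$. There is a random variable $\cR(z)$, with $\EE_\QQ\cR(z)^2\le C$, such that on the event $|\hat w(z)-w_N|\le\rho_0$,
\[
\Big|\tr\big(b\,\cF_N^j(\hat w,z)\big)-Y_{j,K_j(\hat w,b)}\cV\Big|\le\frac{\Theta+\Theta_0}{N}\,\cR(z)\,\|b\|
\qquad\text{for all } j \text{ and all } b\in\cD .
\]
\end{lemma}

\begin{lemma}[local bounds]\label{lem:local}
\begin{itemize}
\item[(a)] Fix an admissible tilt and $\zeta$ with $\im\zeta>0$, and put $z=\tau_N+\eps\zeta$. Then $\QQ$-w.h.p., $|\hat w(z)-w_N|\le C\sqrt\eps$ and $|\cF_N(\hat w(z),z)|\le C\eps$.
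\item[(b)] There is $r_0>0$ such that, for any $\eps'\gg N^{-2/3}$, $\PP$-w.h.p.\ $H$ has no eigenvalue in $[\tau_N+\eps',\tau_N+2r_0]$. This also holds for the small perturbations of Lemma~\ref{lem:fold}, each with its own $\tau_N$.
\item[(c)] Let $x\in\mathbb R$ lie outside the support of $\mu$. Suppose that (R2) holds at $x$ and that $\partial_w\cF(w(x),x)$ is invertible. Then $\PP$-w.h.p.\ $H$ has no eigenvalue in a fixed neighbourhood of $x$.
\end{itemize}
\end{lemma}

We take $\delta_0\le r_0/2$. Put $\rho=\eps^{1/8}$, and let $P$ be the spectral projection of $H$ on $[\tau_N-\rho,\tau_N+\rho]$.

\begin{lemma}[edge eigenvectors]\label{lem:eth}
Let $K$ be attached to some $j$.
\begin{itemize}
\item[(a)] There are sets $\Omega$ with $\PP(\Omega)\to1$ such that $\|P(K-\varphi(K))P\|\to0$, uniformly over the $U$ within operator-norm distance $O(\eps)$ of $\Omega$.
\item[(b)] Under an admissible tilt, w.h.p., $P(K-\varphi(K))P=T+T'$ with $\|T\|=o(1)$ and $\|T'\|_{\HS}^2=o(n)$.
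\end{itemize}
\end{lemma}

Together they yield the loop equation of a Coulomb gas. Define
\[
y_i=\frac{\lambda_i(H)-\tau_N}{\eps},\qquad \nu_N=\frac1n\sum_i\delta_{y_i},\qquad m_N(\zeta)=\frac{\tr G(\tau_N+\eps\zeta)-g_N}{\sqrt\eps}.
\]
Then $-m_N$ is a Nevanlinna function with representing measure $\nu_N$.

\begin{proposition}\label{prop:edge}
Under an admissible tilt and for $\im\zeta>0$, w.h.p.\ $m_N(\zeta)=O(1)$ and
\[
\hat w(\tau_N+\eps\zeta)=w_N+\sqrt\eps\,m_N(\zeta)\dot w+O(\eps).
\]
Moreover, in $\QQ$-probability,
\begin{equation}\label{eq:edge}
m_N(\zeta)^2-\zeta-\int\frac{F'(y)}{\zeta-y}\,\nu_N(\dd y)\longrightarrow0 .
\end{equation}
\end{proposition}

\begin{proof}
The first two statements follow from Lemma~\ref{lem:local}(a) and \eqref{eq:stab}. They imply that $\Theta=O(\eps^{-1/2})$ and that $\Phi=F'((H-\tau_N)/\eps)$ has rank $O(n)$.

Apply Lemma~\ref{lem:loop} with $\Theta_0=\eps^{-1/2}$ and $b=\dot\omega_j$, and sum over $j$. The error has order $\eps^{-1/2}/N=\eps/n$. By \eqref{eq:L} and \eqref{eq:S}, for both values of $\beta$,
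\[
\eps\big(m_N(\zeta)^2-\zeta\big)=\frac{n}{N^2}\Tr\big(f'(H)S\big)+o(\eps).
\]
The part of $f'$ containing $\chi'$ contributes $O(\eps^{3/2}\Theta^{1/2})=o(\eps)$. The other part is $\Phi/\eps$.

In $\Tr(\Phi S)$ we now make three replacements: $\hat w$ by $w_N$, then $G$ by $PGP$, and then each compressed factor $PKP$ by $\varphi(K)P$. The first costs $O(n/\sqrt\eps)$ and the second $O(n/\rho)$. The third costs $\|G\|\cdot o(n)$ by Lemma~\ref{lem:eth}(b), because $\Phi=P\Phi P$ has trace norm $O(n)$ and Hilbert--Schmidt norm $O(\sqrt n)$. Eq.~\eqref{eq:key} therefore gives $\Tr(\Phi S)=\Tr(\Phi G)+o(n/\eps)$. Since $n^2=N^2\eps^3$, this is \eqref{eq:edge}.
\end{proof}

\subsection{Upper bound: the pressure on a soft wall}

Consider the event that at most $o(n)$ eigenvalues lie in $(\tau_N-\eps,\tau_N+\delta_0]$. We may restrict to those $N$ for which its probability is at least $\e^{-n^2/2}$, since $\beta/24<1/2$.

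For $L>1$, choose $F_L$ as above, vanishing on $(-\infty,0]$ and with $F_L'\ge L$ on $[1/L,L]$. For $s\in[0,1]$, let $\QQ_s$ and $\cZ_s$ correspond to $F=F_L(\cdot+s)$. The probability of our event is at most $\e^{o(n^2)}\cZ_1$. As $\cZ_s\ge\cZ_1$, all these tilts are admissible. Moreover $\cZ_0\le1$ and
\begin{equation}\label{eq:thermo}
-\partial_s\log\cZ_s=\frac\beta2\,n^2\,\EE_{\QQ_s}\int F_L'(y+s)\,\nu_N(\dd y).
\end{equation}

Nevanlinna functions that are bounded at one point form a normal family, and their measures depend on them continuously in the vague topology. So $m_N$ is tight. By Proposition~\ref{prop:edge}, every limit in law satisfies almost surely
\begin{equation}\label{eq:limit}
m(\zeta)^2=\zeta+\int\frac{\sigma(\dd y)}{\zeta-y},\qquad \sigma=F_L'(\cdot+s)\,\nu ,
\end{equation}
where $-m$ is a Nevanlinna function with measure $\nu$. Let $p_L(s)$ be the infimum of the total mass of $\sigma$ over all such solutions. The lower limit of the expectation in \eqref{eq:thermo} is at least $p_L(s)$. We claim that
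\begin{equation}\label{eq:pressure}
\liminf_{L\to\infty}p_L(s)\ge s^2/4\qquad(0<s\le1).
\end{equation}

Take solutions $(m_L,\nu_L,\sigma_L)$, with $L\to\infty$, whose masses $\sigma_L(\mathbb R)$ tend to some $p<\infty$. Along a subsequence, $\sigma_L$ converges vaguely to a measure $\sigma$ on $[-s,\infty)$ of mass at most $p$. By \eqref{eq:limit} the $m_L$ are locally bounded, so we may assume that $m_L\to m$ and $\nu_L\to\nu$. The first equation in \eqref{eq:limit} passes to the limit.

Since $\nu_L([-s+1/L,-s+L])=O(1/L)$, the measure $\nu$ vanishes on $(-s,\infty)$. Hence $m$ is analytic and real there, and so is $m^2-\zeta$. This forces $\sigma=p'\delta_{-s}$ with $p'\le p$. At $\zeta=-s/2$ we get
\[
0\le m(-s/2)^2=-\frac s2+\frac{2p'}{s},
\]
which proves \eqref{eq:pressure}.

Integrate \eqref{eq:thermo} over $s$, and use Fatou's lemma first in $N$ and then in $L$. This gives the upper bound of Theorem~\ref{thm:hole}, with the constant $\frac\beta2\int_0^1\frac{s^2}{4}\dd s=\frac{\beta}{24}$.

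\subsection{Lower bound: pushing the eigenvalues with one pole}

We move typical configurations along $Y_{z,\hat w}$. The pole $z$ is real, and it follows the zero of Eq.~\eqref{eq:gas}.

\paragraph{Initial set.} Fix $\delta\in(0,1)$. Constants may now depend on $\delta$. For $F=0$, Proposition~\ref{prop:edge} gives $m_N(\zeta)\to-\sqrt\zeta$, because $\im m_N<0$. Hence there are sets $\Omega$, contained in the prescribed sets and with $\PP(\Omega)\to1$, on which the following hold uniformly:
\begin{enumerate}
\item $H$ has no eigenvalue in $[\tau_N+\delta\eps/2,\tau_N+2r_0]$;
\item $\hat w(\tau_N+\eps\zeta)=w_N-\sqrt{\eps\zeta}\,\dot w+o(\sqrt\eps)$, locally uniformly in $\im\zeta>0$;
\item Lemma~\ref{lem:eth}(a) applies to the finitely many matrices on the left of \eqref{eq:key}.
\end{enumerate}
Let $\nu_0(\dd y)=\pi^{-1}\sqrt{-y}\,\mathbf 1_{y<0}\,\dd y$. By item 2, $(1+y^2)^{-1}\nu_N$ converges to $(1+y^2)^{-1}\nu_0$ vaguely and in total mass, hence weakly. With item 1, this gives $\Theta=O(\eps^{-1/2})$ for $\zeta\in\delta+\mathrm i[0,1]$. Since $|\partial_z\tr(KG)|\le\|K\|\Theta$, item 2 extends to $\zeta=\delta$.

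\paragraph{The flow.} For $0\le s\le1+2\delta$, put
\[
\zeta_s=\delta-\frac s2,\qquad z_s=\tau_N+\eps\zeta_s,\qquad \mathcal Y_s=-\frac{\beta s}{4}N^2\eps^2\,\re Y_{z_s,\hat w(z_s)} .
\]
Start from $U\in\Omega$. Follow $\mathcal Y_s$ as long as
\begin{equation}\label{eq:stop}
\operatorname{dist}(z_s,\operatorname{spec}H)>\delta\eps/12\qquad\text{and}\qquad|\hat w(z_s)-w_N|<\eps^{1/4}.
\end{equation}
The field is smooth on this open set. By \eqref{eq:X2}, $U$ moves at speed $O(\eps)$ in operator norm, so Lemma~\ref{lem:eth}(a) holds along the trajectory. The matrix $(\re Y)H$ is the Hermitian part of $YH$. Thus \eqref{eq:S} and \eqref{eq:key} give, in operator norm,
\begin{equation}\label{eq:vel}
P\,(\partial_sH)\,P=-\frac s2\,\eps^2PG+o(\eps).
\end{equation}

\paragraph{Motion of the eigenvalues.} Let $D_i=(z_s-\lambda_i)/\eps$. Each $D_i$ moves at speed $O(1)$ and satisfies $|D_i|>\delta/12$. Hence $|D_i|\asymp1+|y_i(0)|$, and $\Theta=O(\eps^{-1/2})$ along the trajectory. For the eigenvalues that start within $\rho/2$ of $\tau_N$, first-order perturbation theory and \eqref{eq:vel} give, for almost every $s$,
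\[
\partial_sD_i=-\frac12+\frac{s}{2D_i}+o(1).
\]
Without the error term, the solution $D_s(r)$ starting from $r>0$ is given by
\begin{equation}\label{eq:cubic}
(D-s/2)(D+s)^2=r^3 ,
\end{equation}
as one checks by differentiation. In particular $D_s(r)>s/2$ and $D_s(r)\ge r/3$. By Gronwall's lemma, $D_i(s)=D_s(D_i(0))+o(1)\ge\delta/6+o(1)$. So the first condition in \eqref{eq:stop} never becomes tight.

\paragraph{Motion of $\hat w$.} Let $K$ be one of the matrices $b_a^*$ or $H_jb_a^*$. Along the flow,
\[
\partial_s\tr(KG)=\tr\big(KG\,\partial_s(H-z_s)\,G\big)+O(\eps\,\Theta^{1/2}).
\]
Replacing each $G$ by $PG$ costs $O(\eps\,\Theta^{1/2}/\rho)=o(\sqrt\eps)$. Replacing $PKP$ by $\varphi(K)P$ then costs $o(\eps\Theta)=o(\sqrt\eps)$. Therefore
\[
\partial_s\tr(KG)=\varphi(K)\,\partial_s\tr G+o(\sqrt\eps),\qquad \partial_s\tr G=O(\sqrt\eps).
\]
By \eqref{eq:phi}, $\hat w(z_s)$ moves in the direction $\dot w$ to leading order. The increment of $\eps^{-1/2}\tr G$ is $n^{-1}\sum_i\big(D_i(s)^{-1}-D_i(0)^{-1}\big)$, and its terms are $O((1+y_i(0)^2)^{-1})$. The weak convergence above now yields
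\begin{equation}\label{eq:ws}
\hat w(z_s)=w_N+\sqrt\eps\,m^\delta(s)\,\dot w+o(\sqrt\eps),
\end{equation}
where
\[
m^\delta(s)=-\sqrt\delta+\frac1\pi\int_\delta^\infty\Big(\frac1{D_s(r)}-\frac1r\Big)\sqrt{r-\delta}\,\dd r .
\]
So the second condition in \eqref{eq:stop} never becomes tight either, and the flow exists up to time $1+2\delta$.

At that time, the eigenvalues that started within $\rho/2$ of $\tau_N$ satisfy $y_i=\zeta_s-D_i\le\delta-s+o(1)<-1$. The others have moved by $O(\eps)$. The image of $\Omega$ is therefore contained in the event of Theorem~\ref{thm:hole}.

\paragraph{The Jacobian.} The divergence of $Y_{z,\hat w(z)}$ differs from \eqref{eq:div} by the terms in which $\hat w$ is differentiated. By \eqref{eq:X3}, $|\nabla\hat w|\le CN^{-1}\|G\|\Theta^{1/2}$. So these terms are $O(N^{-2}\|G\|\Theta)=o(\eps)$. Eqs.~\eqref{eq:L} and \eqref{eq:ws} give
\[
\dv\mathcal Y_s=-\frac{\beta s}{4}\,n^2\big(m^\delta(s)^2-\zeta_s+o(1)\big).
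\]
A flow is injective. By Liouville's formula, the image of $\Omega$ has probability
\begin{equation}\label{eq:jac}
\exp\Big[-\frac\beta4\,n^2\int_0^{1+2\delta}s\Big(m^\delta(s)^2+\frac s2-\delta\Big)\dd s+o(n^2)\Big].
\end{equation}

It remains to let $\delta\to0$. With $u=D-s/2$, Eq.~\eqref{eq:cubic} gives $\sqrt r\,\dd r=D\,\dd u/\sqrt u$. Hence
\[
\int_0^R\Big(\frac1{D_s(r)}-\frac1r\Big)\sqrt r\,\dd r=2\sqrt{u(R)}-2\sqrt R\longrightarrow0\qquad(R\to\infty).
\]
By scaling, the integral of the absolute value over $(0,\infty)$ is an absolute constant times $\sqrt s$. Dominated convergence shows that $m^\delta(s)\to0$ boundedly. The coefficient of $-n^2$ in \eqref{eq:jac} therefore tends to $\frac\beta4\int_0^1\frac{s^2}{2}\dd s=\frac{\beta}{24}$. This completes the proof of Theorem~\ref{thm:hole}.\qed

\subsection{From a hole to the top eigenvalue}

\begin{proposition}\label{prop:transfer}
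Let $\bC=\bC(U)$ be self-adjoint of size $N_0$, with $N_0/N\to\theta>0$. Assume that it is uniformly Lipschitz in $U$ for the operator norm, that it has a limiting law $\mu_C$ with top edge $c_+$, and that $\lambda_1(\bC)\to c_+$ in probability. Suppose that for real $x$ near $c_+$ there is a model \eqref{eq:model} such that
\begin{equation}\label{eq:congr}
H(x)=T^*\big((\bC-x)\oplus\Sigma\big)T,\qquad\|T\|+\|T^{-1}\|\le C,
\end{equation}
where $\Sigma$ is a possibly empty diagonal matrix of signs. Suppose that the $A_j(x)$ are analytic and uniformly bounded in a complex neighbourhood of $c_+$, and that $0$ is a regular edge of $H(c_+)$.

Then $\mu_C([c_+-t,c_+])\sim\frac2{3\pi}(\gamma t)^{3/2}$ for some $\gamma>0$. The edge $\tau_N(x)$ of $H(x)$ has a unique zero $c_N$ near $c_+$, and $c_N\to c_+$. Eq.~\eqref{eq:main} holds with $N_0$ in place of $N$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:fold}, $\tau_N(x)$ is analytic in $x$ and converges to a function $\tau(x)$ with $\tau(c_+)=0$. Near a fixed small imaginary $z$, the limit $w(z)$ for $H(x)$ is close to the one for $H(c_+)$. So it lies on the limiting curve of Lemma~\ref{lem:fold}. By analytic continuation, $\tau(x)$ is a square-root edge of the limiting law of $H(x)$, with a coefficient that is continuous in $x$.

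By Ostrowski's theorem \cite[Thm.~4.5.9]{HJ}, the ordered eigenvalues of $H(x)$ are those of $(\bC-x)\oplus\Sigma$ multiplied by factors in $[C^{-2},C^2]$. Take $\delta_0<C^{-2}/2$. For $x<c_+$ close to $c_+$, it follows that $\tau(x)\asymp c_+-x$, so $a:=-\tau'(c_+)>0$. It also follows that
\[
\theta\,\mu_C([x,c_+])\sim\frac{2}{3\pi}\,\kappa^{-1/2}\tau(x)^{3/2}.
\]
This proves the first claim, with $\theta^2\gamma^3=a^3/\kappa$, and it gives the zero $c_N$.

Now let $x_N=c_N-\eps$. The sequence $H(x_N)$ has a regular edge at $0$, and $\tau_N(x_N)\sim a\eps$. We apply Theorem~\ref{thm:hole} to it, with $\tau_N(x_N)$ in place of $\eps$. If $\lambda_1(\bC)\le x_N$, then $H(x_N)$ has no eigenvalue in $(0,\tau_N(x_N)+\delta_0]$. This gives the upper bound. The converse implication holds whenever $\lambda_1(\bC)\le c_++o(1)$, and this is true within distance $\sqrt\eps$ of a set whose probability tends to one. This gives the lower bound.
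\end{proof}

\section{Left tail for the sum of self-adjoint matrices}\label{sec:sum}

We prove Theorem~\ref{thm:three}(a). Here $\cD=\mathbb C$, $J=2$ and $H(x)=\bC-x$. Subtracting $x$ only shifts $z$ and $\omega_1$, so it suffices to show that $c_+$ is a regular edge of $\bC$. Condition (R1) follows from (i). The rest of this section uses only (R1) and (ii).

On the interval $0<M<\min(g_A(a_+),g_B(b_+))$, the equations $\cF=0$ are solved by
\begin{equation}\label{eq:sum}
\omega_1=g_A^{\langle-1\rangle}(M),\qquad\omega_2=g_B^{\langle-1\rangle}(M),\qquad z=Z(M)=\omega_1+\omega_2-\frac1M ,
\end{equation}
where $\langle-1\rangle$ denotes the functional inverse. For large $z$, this is $w(z)$ with $M=g_C(z)$. By (ii) and analytic continuation, the same is true for all $z\ge c_+$. Hence $\omega_1>a_+$ and $\omega_2>b_+$, which is (R2) at every such $z$.

In the linearized equations, $\dot M$ determines $\dot\omega_1$ and $\dot\omega_2$, and the remaining equation is $Z'(M)\dot M=0$. Now $Z'(M)=1/g_C'(z)$. This vanishes at $z=c_+$ by (R1), which gives (R3). It does not vanish for $z>c_+$. Lemma~\ref{lem:local}(c) and compactness then give $\lambda_1(\bC)\to c_+$ in probability, so Proposition~\ref{prop:transfer} applies.

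It remains to identify $c_N$. The subordination functions of the two empirical laws solve $\cF_N=0$ and converge to $w(z)$. Near $c_+$ they follow the curve of Lemma~\ref{lem:fold}. Further to the right they are real and analytic, by the implicit function theorem. So $\tau_N$ is the top edge of the free convolution of the empirical laws.\qed

\section{Left tail for the product of positive matrices}\label{sec:prod}

We prove Theorem~\ref{thm:three}(b) by reducing it to a sum. Write $\tilde\bB=\bU\bB\bU^*$ and
\[
H(x)=\bA(x+\bA)^{-1}-(1+\tilde\bB)^{-1}.
\]
Let $Q=(1+\tilde\bB)^{1/2}\bA^{1/2}(x+\bA)^{-1/2}$. Then $H(x)$ is congruent to $QQ^*-1$, which is unitarily equivalent to
\[
Q^*Q-1=(x+\bA)^{-1/2}(\bC-x)(x+\bA)^{-1/2}.
\]
So \eqref{eq:congr} holds. By Ostrowski's theorem and (i), the limiting law of $H(c_+)$ has top edge $0$ and satisfies (R1).

We check condition (ii) for the sum $H(c_+)$. Set $x=c_+$ and $t=t_C(c_+)$. By assumption there are $u>a_+$ and $v>b_+$ with $t_A(u)=t_B(v)=t$. The multiplicativity of the S-transform reads $uv=x(1+t)/t$. Put
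\[
\omega_1=\frac{u}{x+u},\qquad\omega_2=-\frac1{1+v},\qquad M_0=\frac{t(x+u)(1+v)}{x}.
\]
Each $\omega_j$ lies strictly to the right of the limiting spectrum of the $j$th summand. If $g_j$ denotes the Stieltjes transform of that summand, then
\[
g_1(\omega_1)=\frac{x+u}{x}\Big(\frac{x(1+t)}{u}+t\Big)=M_0,\qquad
g_2(\omega_2)=(1+v)\Big(\frac{1+t}{v}+t\Big)=M_0,
\]
and $Z(M_0)=\omega_1+\omega_2-1/M_0=0$.

Let $g_H$ be the limiting Stieltjes transform of $H(c_+)$. If $g_H(0)>M_0$, then $g_H(z)=M_0$ for some $z>0$. Analytic continuation of \eqref{eq:sum} from infinity would give $Z(M_0)=z$, a contradiction. So $g_H(0)\le M_0$, and (ii) holds for $H(c_+)$.

By Sec.~\ref{sec:sum}, $0$ is a regular edge and $\lambda_1(H(c_+))\to0$. Hence $\lambda_1(\bC)\to c_+$, and Proposition~\ref{prop:transfer} applies. Finally, $QQ^*$ and $Q^*Q$ also have the same norm when $\bA,\tilde\bB$ are replaced by free operators with the empirical laws. So the zero of $\tau_N(x)$ is the top edge of the multiplicative convolution of these laws.\qed

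\section{Left tail for the top singular value of a sum of rectangular matrices}\label{sec:rect}

We prove Theorem~\ref{thm:three}(c). Replace each matrix $\mathbf M$ by $\left(\begin{smallmatrix}0&\mathbf M\\\mathbf M^*&0\end{smallmatrix}\right)$. This gives a model \eqref{eq:model} with two blocks and $\cD=\mathbb C^2$. The dimension becomes $N+N'$ and the density near $c_+$ is multiplied by $q/(1+q)$, so $N^2\gamma^3$ is asymptotically unchanged. Condition (R1) follows from (i).

Write $M=(M',M'')$ and $\omega_j=(\omega_j',\omega_j'')$, where $j=1,2$ stands for $A,B$. Put
\[
u_j=\omega_j'\omega_j'',\qquad t_j=\int\frac{s^2}{u_j-s^2}\,\mu_j(\dd s),\qquad t=t_1+t_2 .
\]
The equations $\cF=0$ become
\[
M'\omega_j'=1+t_j,\qquad M''\omega_j''=1+qt_j,\qquad zM'=1+t,\qquad zM''=1+qt .
\]
With $y=M'M''$, they imply
\[
y=\frac{(1+t_j)(1+qt_j)}{u_j}=d_j(\sqrt{u_j})^2,\qquad z^2=\frac{(1+t)(1+qt)}{y}.
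\]
To the right of the support, $d_j$ and $t_j$ have negative derivatives. So $y$ determines $u_j$, $t_j$, $z$, $M$ and $\omega_j$ analytically, in this order, and $t'(y)>0$. Along $w(z)$ we have $y=d_C(z)^2$. By (ii) and analytic continuation, $\omega_j',\omega_j''>0$, $u_1>a_+^2$ and $u_2>b_+^2$ for all $z\ge c_+$. This is (R2).

The same elimination shows that a solution of the linearized equations is determined by $\dot y$, subject to $z'(y)\dot y=0$. Moreover $\tr\dot M$ is a positive multiple of $t'(y)\dot y$. Since $y=d_C(z)^2$, the derivative $z'(y)$ vanishes at $z=c_+$, by (R1), and does not vanish for $z>c_+$. This gives (R3). The absence of outliers and the identification of $c_N$ follow as in Sec.~\ref{sec:sum}.\qed

\section{Left tail for polynomials}\label{sec:poly}

Every self-adjoint polynomial $p$ with coefficients in $\mathbb K$ has a \emph{linearization} \cite{And,BMS}. By this we mean a self-adjoint pencil over $\mathbb K$,
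\[
\Lambda_p=a_0\otimes1+\sum_ja_j\otimes\bX_j=\begin{pmatrix}\ell&v^*\\v&Q\end{pmatrix},\qquad p=\ell-v^*Q^{-1}v,
\]
in which the entries of $Q^{-1}$ are polynomials in the $\bX_j$. Subtracting $x$ from the top-left entry gives a linearization $H(x)$ of $p-x$. It is a model \eqref{eq:model} with one block, once the constant term is included in $A_1$. By the Schur complement formula, $H(x)$ is congruent to $(\bC-x)\oplus Q$. Since $v$, $Q$ and $Q^{-1}$ are bounded, \eqref{eq:congr} holds. Theorem~\ref{thm:poly} is now a case of Proposition~\ref{prop:transfer}.\qed

\medskip
\noindent\textit{Remark (the assumptions):} For $\beta=2$, the convergence $\lambda_1(\bC)\to c_+$ holds as soon as no $\bX_j$ has outliers \cite{CM}. Condition (R3) is there to exclude several edges sitting at the same point, as happens for $(\bX_1+\bX_2)^2$ with symmetric laws.

\medskip
\noindent\textit{Example (the anticommutator):} Take $p=\bX_1\bX_2+\bX_2\bX_1$, with standard semi-circle limits and no outliers. Use $\ell=0$, $v=(\bX_1,\bX_2)^{\mathsf T}$ and $Q=-\varsigma$, where $\varsigma=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. Leaving the constant term aside, $\omega_j=M^{-1}+a_jMa_j$. At $z=0$ the solution is $M=m\oplus(\varsigma-m)^{-1}$, where $m=g_C(x)$ and
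\[
x=\frac1m+\frac1{1-m}-\frac1{1+m}.
\]
The minimum over $m\in(0,1)$ is at $m^2=\sqrt5-2$, and it is nondegenerate. This gives (R1).

Next, $\omega_j-\lambda a_j=M^{-1}(1-\lambda Ma_j+(Ma_j)^2)$. The nonzero eigenvalues of $Ma_j$ have square $m^2/(1-m^2)<1$. So this matrix is invertible for $\lambda\in[-2,2]$, which is (R2).

The linearized equation is $\dot M=\sum_jMa_j\dot Ma_jM$. Its block-diagonal solutions are the multiples of $1\oplus(\varsigma-m)^{-2}$. An off-diagonal block must be a fixed vector of $m^2(\varsigma-m)^{-2}$, and it vanishes because $m<1/2$. So (R3) holds. For $\beta=2$, Eq.~\eqref{eq:main} therefore holds with
\[
\gamma^{-3}=m^{-3}+(1-m)^{-3}-(1+m)^{-3},\qquad m=(\sqrt5-2)^{1/2}.
\]

\section{Invariant ensembles with a wall}\label{sec:wall}

We return to the three operations and allow $\bA$, $\bB$ or both to be random, independent of each other and of the rotations. For a random factor, say $\bA$, we assume the following.
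\begin{itemize}
\item[(W1)] Its norm is bounded w.h.p., and $\lambda_1(\bA)\to a_+$ in probability.
\item[(W2)] Its empirical law satisfies the large deviation upper bound at speed $N^2$ with the Coulomb gas rate function
\[
I(\nu)=\frac\beta2\Big[-\iint\log|x-y|\,(\nu-\mu_A)(\dd x)\,(\nu-\mu_A)(\dd y)+\int V_{\rm eff}\,\dd\nu\Big].
\]
Here $V_{\rm eff}\ge0$ is bounded away from zero outside $[-R,a_++\delta]$, for some $R$ and every $\delta>0$. In case (c) this is understood for the squared singular values.
\end{itemize}
These are the usual properties of a confining invariant ensemble that is off-critical, in the sense that its effective potential $V_{\rm eff}$ is positive to the right of $a_+$ \cite{BG,AGZ,WZ}. A wall at $w_A\ge a_+$ makes $V_{\rm eff}$ infinite beyond $w_A$.

\begin{corollary}
Under (W1), (W2) and assumptions (i), (ii) of Theorem~\ref{thm:three}, Eq.~\eqref{eq:third} holds. In particular its amplitude does not depend on the walls.
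\end{corollary}

\begin{proof}
As in Corollary~\ref{cor:third}, it suffices to treat $x=c_+-\eps$ with $\eps\to0$ as slowly as we wish. W.h.p.\ the spectra then satisfy the assumptions of Theorem~\ref{thm:three}, with $c_N-c_+=o(\eps)$. Conditioning on them gives the lower bound on the probability.

For the upper bound, fix $\delta$ so small that (R2) remains true when the top eigenvalues are at most $a_++2\delta$ and $b_++2\delta$. Let $h$ be a smooth nondecreasing function, equal to the identity on $[-R,a_++\delta]$, at most $a_++2\delta$, and constant near $\pm\infty$. Suppose that $I(\nu)\le\gamma^3\eps^3$. Then the closure of $\{h\ne\mathrm{id}\}$ has $\nu$-mass $O(\eps^3)$. Moreover, the Cauchy--Schwarz inequality for the logarithmic energy gives $\int\phi\circ h\,\dd(\nu-\mu_A)=O(\eps^{3/2})$, uniformly for $\phi$ bounded in $C^1$.

By (W2), the empirical law has these two properties outside an event of probability $\exp[-(1+o(1))\gamma^3n^2]$, which is negligible. Replace $\bA$ by $h(\bA)$, and proceed similarly with $\bB$. This changes $H(x)$ by a matrix of rank $O(N\eps^3)=o(n)$. The new model has a regular edge and satisfies $c_N=c_++O(\eps^{3/2})$. If $\lambda_1(\bC)\le x$, the new $H(x)$ has $o(n)$ positive eigenvalues. We conclude by the upper bound of Theorem~\ref{thm:hole}.
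\end{proof}

\section{Conclusion}

For fixed spectra, a regular edge and no outliers, we have obtained the sharp left tail \eqref{eq:main} for
\begin{enumerate}
\item the top eigenvalue of the sum or the product of two invariant matrices;
\item the top singular value of the sum of two bi-invariant rectangular matrices;
\item the top eigenvalue of a self-adjoint polynomial in invariant matrices.
\end{enumerate}
In terms of the number $\mathcal N=\frac{2}{3\pi}N(\gamma\eps)^{3/2}$ of eigenvalues that must be displaced, the probability is $\exp[-(1+o(1))\frac{3\pi^2\beta}{32}\mathcal N^2]$ in every case, for $1\ll\mathcal N\ll N$. Mergny and Potters found that the right tail near the edge is that of a single invariant ensemble and does not feel the walls. To leading order, the same is now proved on the left.

Two questions are not settled here. The first is the value of the left rate function at a fixed distance from the edge; we do not prove that $\underline\Psi_-=\overline\Psi_-$ there. The second is the order of the transition when the inequality (ii) is an equality.

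\appendix

\section{Second moment of the loop equations}\label{app:A}

We prove Lemma~\ref{lem:loop}. Write $\dv_\cV Y=\dv Y-Y\cV$. For a smooth real vector field $\tilde Y$ on a compact manifold, the integrated Bochner formula reads
\begin{equation}\label{eq:bochner}
\EE_\QQ(\dv_\cV\tilde Y)^2=\EE_\QQ\Big[\Tr\big(\nabla\tilde Y\circ\nabla\tilde Y\big)+(\mathrm{Ric}+\nabla^2\cV)(\tilde Y,\tilde Y)\Big].
\end{equation}

In our metric a Lie algebra element has length $|\xi|\asymp N\|\xi\|_2$. By \eqref{eq:X3}, $\sum_\alpha|[X_\alpha,\xi]|^2\le C|\xi|^2$. This bounds the Ricci curvature and the connection terms in $\nabla\tilde Y$. Along the geodesic with velocity $\xi$,
\[
\big|\partial_t^2\Tr f(H)\big|\le\|f''\|_\infty\|\partial_tH\|_{\HS}^2+\|f'\|_\infty\Tr|\partial_t^2H|\le C\eps^{-2}|\xi|^2/N .
\]
Hence $\nabla^2\cV\le C\eps^{-1/2}$, and $\mathrm{Ric}+\nabla^2\cV\le C\Theta_0$ in all cases.

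Let $K$ be attached to $j$, let $Y$ be the real or the imaginary part of $Y_{j,K}$, and put $\Xi=\Theta+\Theta_0$. We have $\partial_{i\alpha}(GK)=G[X_\alpha,H_i]GK+\delta_{ij}G[X_\alpha,K]$. So \eqref{eq:X3} gives
\[
|Y|\le C\,\Xi^{1/2}/N,\qquad\|\nabla Y\|_{\HS}\le C\,\Xi/N .
\]
Since $\|G\|^2\le N\Theta$, it also gives
\[
|\nabla\Xi|\le CN^{-1}\big(\tr|G|^6\big)^{1/2}\le C\,\Xi^{3/2}.
\]
For $\tilde Y=Y/\Xi$, the right side of \eqref{eq:bochner} is therefore at most $CN^{-2}$. Moreover $\Xi^{-1}\dv_\cV Y=\dv_\cV\tilde Y+O(1/N)$. We conclude that
\[
\EE_\QQ\big|N\,\Xi^{-1}\dv_\cV Y_{j,K}\big|^2\le C .
\]

For $K=K_j(w,b)$, the random variable inside the modulus is linear in $b$ and analytic in $w$ on a fixed ball $|w-w_N|\le2\rho_0$. By the mean value inequality, its supremum over $|w-w_N|\le\rho_0$ and $\|b\|\le1$ also has a bounded second moment. We may therefore take $w=\hat w(z)$ and use \eqref{eq:div}.\qed

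\medskip
Neither this proof nor Eq.~\eqref{eq:div} uses that the $A_j$ are real when $\beta=1$. So the lemma also holds for the perturbations of Lemma~\ref{lem:fold}.

\section{Local bounds at the edge}\label{app:B}

We prove Lemma~\ref{lem:local}. Here and in App.~\ref{app:C} we use concentration of measure on each connected component of $\mathcal G^J$ \cite[Ch.~5]{Mec}. If $\PP(\Omega)\to1$, then for large $N$,
\begin{equation}\label{eq:conc}
\PP\big[\operatorname{dist}_{\HS}(U,\Omega)>t\big]\le C\e^{-Nt^2/C}.
\end{equation}
Under an admissible tilt it follows that, w.h.p.,
\begin{equation}\label{eq:close}
\operatorname{dist}_{\HS}(U,\Omega)^2\le Cn^2/N .
\end{equation}
In particular $\hat w(z)\to w(z)$ in $\QQ$-probability for fixed non-real $z$, since $n=o(N)$.

Write $\eta=\im z$, $g=\tr G$, $\Lambda(z)=|\hat w(z)-w_N|$ and $\mathcal E(z)=|\cF_N(\hat w(z),z)|$. Note that $\eta\Theta=|\im g|\le\Lambda$. We use two deterministic facts. First, Lemma~\ref{lem:fold} gives, for $\rho_0$ small enough and $z$ near $\tau$,
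\begin{equation}\label{eq:D1}
\Lambda\le\rho_0\quad\Longrightarrow\quad\Lambda^2\le C\big(|z-\tau_N|+\mathcal E\big).
\end{equation}
Second, let $z,z'$ be at bounded hyperbolic distance in the upper half-plane. Then $\Theta$ varies by a bounded factor between them. So $E(G)$ and $E(GH_j)$ vary by at most $C\eta\Theta$, and
\begin{equation}\label{eq:D2}
\Lambda(z')\le C\Lambda(z)\qquad\text{if }\Lambda(z)\text{ is small enough.}
\end{equation}

\subsection{Under a tilt}

Let $z=\tau_N+\mathrm i\eta$ with $\eta\ge\eps$. Then $|f'(x)|\le C\eta\eps^{-1}|z-x|^{-1}$ on the spectrum. By \eqref{eq:X3},
\[
|Y_{j,K}\cV|\le C\,\frac{\Theta^{1/2}}{N}\,n\,\|f'(H)\|_2\le C\sqrt\eps\,\eta\Theta\le C\sqrt\eps\,\Lambda .
\]
Take $\Theta_0=\eps^{-1/2}$ and $\eta=2^{-k}r_1\ge\eps$, where $r_1$ is small and fixed. By Chebyshev's inequality, $\cR(z)\le N\eta\sqrt\eps$ at all these points, except with probability $O(n^{-2})$. On this event, $\Lambda\le\rho_0$ implies
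\begin{equation}\label{eq:Etilt}
\mathcal E\le C(\eta+\sqrt\eps\,\Lambda).
\end{equation}
By \eqref{eq:D1}, it then implies $\Lambda\le C\sqrt\eta$.

The bound $\Lambda\le\rho_0$ holds w.h.p.\ at $\eta=r_1$, and \eqref{eq:D2} passes it from each point to the next. So $\Lambda\le C\sqrt\eta$ at all these points. One more use of \eqref{eq:D2} gives $\Lambda\le C\sqrt\eps$ at $z=\tau_N+\eps\zeta$. The proof of \eqref{eq:Etilt} applies at this point too, with constants depending on $\zeta$. This proves (a).

\subsection{No eigenvalue beyond the edge}

Now $\cV=0$. For $r=2^{-k}r_0\ge\eps'/2$, put $n_r=Nr^{3/2}$. Consider the point $\tau_N+\mathrm ir$ and the points
\[
z=\tau_N+r(1+k'2^{-l})+\mathrm i\,r2^{-l},\qquad 0\le k'\le2^l,\qquad 1\le 2^l\le n_r^{3/5},
\]
where $k'$ and $l$ are integers. They can be ordered, starting from $\tau_N+\mathrm ir_0$, so that each is at bounded hyperbolic distance from an earlier one.

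Take $\Theta_0=r^{-1/2}$ and a small constant $\vartheta$. The bound $\cR(z)\le\vartheta N\eta\sqrt r$ holds at all these points, except with probability at most
\[
C\sum_r\sum_l2^l\,\frac{4^l}{\vartheta^2n_r^2}\le C\vartheta^{-2}\sum_rn_r^{-1/5}\longrightarrow0 .
\]
On this event, $\Lambda\le\rho_0$ implies
\begin{equation}\label{eq:Efree}
\mathcal E\le C\vartheta\big(\eta+\sqrt r\,|\im g|\big),
\end{equation}
and hence $\Lambda\le C\sqrt r$ by \eqref{eq:D1}. For small $r_0$, induction with \eqref{eq:D2} gives this bound at every point. The initial bound $\Lambda\le\rho_0$ at $\tau_N+\mathrm ir_0$ also holds for perturbations of the $A_j$ whose norm is small compared with $r_0^2$.

Consider a point with $\re z-\tau_N\ge r$. For small $\vartheta$, Eqs.~\eqref{eq:stab} and \eqref{eq:Efree} give $|Z(g)-z|\le r/2$. Write $Z-\tau_N=h^2$, where $h$ is conformal and real on the real axis. Then $|\re h(g)|\ge\sqrt{r/2}$, and
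\[
|\im g|\le C|\im h(g)|\le\frac{C(\eta+\mathcal E)}{\sqrt r}\le\frac{C\eta}{\sqrt r}+C\vartheta|\im g| .
\]
Thus $\Theta\le Cr^{-1/2}$. An eigenvalue in $[\tau_N+r,\tau_N+2r]$ would give $\Theta\ge1/(2N\eta^2)\ge r^{-1/2}n_r^{1/5}/C$ at one of the lowest points. This is impossible for large $N$, which proves (b).

\subsection{Away from the edge}

Under the assumptions of (c), Lemma~\ref{lem:loop} holds near $w(x)$ with the same proof. The implicit function theorem gives an analytic solution $w^N(z)$ of $\cF_N=0$ near $x$, self-adjoint for real $z$. It also gives $|\hat w-w^N(z)|\le C\mathcal E$ whenever $\hat w$ is close to $w(x)$.

Use the points $x+r_1(k'+\mathrm i)2^{-l}$, with $|k'|\le2^l\le N^{3/5}$ and $r_1$ small, and take $\Theta_0=1$. As above, w.h.p.\ $\cR(z)\le\vartheta N\eta$ at all of them. If $\hat w$ is close to $w(x)$ at such a point, then $\mathcal E\le C\vartheta(\eta+|\im g|)$ and $|\im g|\le C(\eta+\mathcal E)$. Hence $\Theta\le C$ and $|\hat w-w(x)|\le Cr_1$, and the same induction applies. An eigenvalue in $[x-r_1,x+r_1]$ would give $\Theta\ge N^{1/5}/C$ at one of the lowest points. This proves (c).\qed

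\section{Eigenvectors at the edge}\label{app:C}

We prove Lemma~\ref{lem:eth}. By linearity we may assume that $K$ is complex Hermitian. The idea is that an edge eigenvector with the wrong value of $v^*Kv$ would create an outlier of $H+sK$.

For small real $s$, the matrix $H+sK$ is one of the perturbations of Lemma~\ref{lem:fold}. Its point $(w_N(s),\tau_N(s))$ is within $O(s)$ of $(w_N,\tau_N)$. The perturbation adds $-sE(R_jKR_j)+O(s^2)$ to $\cF_N^j$. Pair the perturbed equations with $\dot w$, and use $\partial_w\cL=0$ and $\partial_z\cL=-1$. This gives
\[
\tau_N(s)=\tau_N+s\varphi(K)+O(s^2).
\]

Fix a small $s\neq0$. By Lemma~\ref{lem:local}(b), w.h.p.\ $H$ has no eigenvalue in $[\tau_N+s^2,\tau_N+r_0]$, and $H+sK$ has none in $[\tau_N(s)+s^2,\tau_N+r_0]$. Let $k$ be the number of eigenvalues of $H$ above $\tau_N+r_0$. Weyl's inequality gives $\lambda_{k+1}(H+sK)<\tau_N+r_0$. Therefore
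\begin{equation}\label{eq:up}
\lambda_{k+1}(H+sK)\le\tau_N+s\varphi(K)+Cs^2 .
\end{equation}

Let $v\in\mathbb C^N$ be a unit vector in the spectral subspace of $H$ for $[\tau_N-2\rho,\tau_N+2\rho]$. For $a\in\mathbb C$ and $u$ in the span of the top $k$ eigenvectors of $H$, the quadratic form of $H+sK-\tau_N$ at $av+u$ is at least
\[
|a|^2\big(s\,v^*Kv-2\rho\big)+(r_0-C|s|)|u|^2-C|s||a||u|
\ \ge\ \big(s\,v^*Kv-2\rho-Cs^2\big)\big(|a|^2+|u|^2\big).
\]
The min-max principle and \eqref{eq:up} give $s(v^*Kv-\varphi(K))\le2\rho+Cs^2$. Use both signs of $s$, let $N\to\infty$, and then let $s\to0$. We find that $\sup_v|v^*Kv-\varphi(K)|\to0$ in probability.

Let $\psi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Put
\[
\Delta(U)=\psi\Big(\frac{H-\tau_N}{\rho}\Big)\big(K-\varphi(K)\big)\,\psi\Big(\frac{H-\tau_N}{\rho}\Big).
\]
We have shown that $\|\Delta\|\to0$ uniformly on some sets $\Omega$ with $\PP(\Omega)\to1$. Moreover $P\Delta P=P(K-\varphi(K))P$. The map $\Delta$ is $C/\rho$-Lipschitz, both for the operator norm and for the Hilbert--Schmidt norm.

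Part (a) follows because $\eps/\rho\to0$. For part (b), Eq.~\eqref{eq:close} gives, $\QQ$-w.h.p., a point $U'\in\Omega$ such that
\[
\|\Delta(U)-\Delta(U')\|_{\HS}^2\le\frac{Cn^2}{N\rho^2}=Cn\,\eps^{5/4}=o(n).
\]
Take $T=P\Delta(U')P$ and $T'=P(\Delta(U)-\Delta(U'))P$.\qed

\end{document}
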